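\documentclass[12pt]{article}

\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{empheq}
\usepackage{xcolor}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep}
\usepackage[margin=0.92in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\EE}{\mathsf E}
\newcommand{\FF}{\mathcal F}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
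\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{\textsf{Baillon-Bruck-Reich without an iteration map:
strong convergence of adaptive, inexact, and random methods
for odd monotone operators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard algorithms for finding a zero of a maximally monotone operator
converge, in general, only \emph{weakly}. The theorem of Baillon, Bruck, and
Reich and its recent extensions give \emph{strong} convergence for odd or
linear problems, but they require that one mapping, or a commuting family of
mappings, be iterated.

We prove a strong convergence theorem for odd operators that does not refer to
any particular algorithm. It allows arbitrary step sizes, inexact evaluations,
and martingale noise, and its main hypothesis is the convergence of one series
which the usual weak convergence proofs already control. Strong convergence
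follows for the hybrid proximal extragradient method, for asynchronous
projective splitting, and, almost surely, for random block-coordinate
iterations. It also follows for the Gearhart-Koshy line search, which settles
the linear case left open by Bauschke, Deutsch, Hundal, and Park in 2003. The
proof rests on a family of convex potentials built from the Fitzpatrick
function.
\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{empheq}[box=\mybluebox]{equation}
\text{$(X,\scal{\cdot}{\cdot})$ is a real Hilbert space}
\end{empheq}
and that
\begin{empheq}[box=\mybluebox]{equation}
\label{e:A}
\text{$A\colon X\rightrightarrows X$ is maximally monotone and odd, with $Z:=\zer A$.}
\end{empheq}
Here \emph{odd} means that $\gra A=-\gra A$. Examples are maximally monotone
linear relations, subdifferentials of even proper lower semicontinuous convex
functions, and the primal-dual operators assembled from these. With
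$J_A:=(\Id+A)^{-1}$, the formula $T=2J_A-\Id$ is a bijection between operators
satisfying \eqref{e:A} and odd nonexpansive mappings $T\colon X\to X$, and
$\Fix T=Z$ (see \cite[Chapter~23]{BC}). We write
\begin{empheq}[box=\mybluebox]{equation}
T_\lambda:=\Id-\lambda(\Id-T).
\end{empheq}

In the absence of symmetry, even the Krasnosel'ski\u\i-Mann iteration and the
proximal point algorithm may fail to converge strongly \cite{GL,Guler}. That
symmetry helps has been known since the work of Bruck \cite{Bruck} on gradient
flows, of Baillon \cite{Baillon} on ergodic means, and of Lions \cite{Lions} on
products of resolvents; see also the survey \cite{PS}. For fixed point
iterations, the classical statement is the following.

\begin{fact}[Baillon-Bruck-Reich]
\label{f:BBR}
Let $T\colon X\to X$ be nonexpansive and odd, and let
$\lambda\in\left]0,1\right[$. Then, for every $x_0\in X$, the sequence
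$(T_\lambda^nx_0)_\nnn$ converges strongly to a fixed point of $T$.
\end{fact}
\begin{proof}
See \cite{BBR}, where uniformly convex spaces are covered as well.
\end{proof}

For linear mappings, the parameter is allowed to vary.

\begin{fact}[Bartz-Bauschke-Gao]
\label{f:BBG}
Let $T\colon X\to X$ be nonexpansive and linear, and let $(\lambda_n)_\nnn$ in
$[0,1]$ satisfy $\sum_\nnn\lambda_n(1-\lambda_n)=\infty$. If
$x_{n+1}=T_{\lambda_n}x_n$ for all $n$, then $x_n\to P_{\Fix T}x_0$.
\end{fact}
\begin{proof}
See \cite[Theorem~2.3]{BBG}. The concluding section of that paper asks whether
strong convergence persists for odd $T$.
\end{proof}

Dao, Tam, and Truong \cite[Theorem~3.9]{DTT} have since obtained strong
convergence under a divergent-series condition for a general multioperator
splitting scheme with linear data.

The proof of Fact~\ref{f:BBR} needs a single mapping to be iterated, and that
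of Fact~\ref{f:BBG} needs the mappings $T_{\lambda_n}$ to be nonexpansive and
to commute. A line search, an inexact resolvent, a delay, or a random choice of
coordinates destroys this structure, even when the problem is linear. A case in
point is the line search of Gearhart and Koshy \cite{GK}, which selects the
$\lambda_n$ minimizing $\|T_{\lambda_n}x_n\|$. For linear $T$, Bauschke,
Deutsch, Hundal, and Park \cite{BDHP} proved weak convergence, but they obtained
strong convergence only under further assumptions. Bauschke and Gao
\cite[Theorem~3.5]{BG} proved strong convergence when $\lambda_n$ is truncated
at a level below $1$.

What most algorithms do have in common is that they move the current point
along a value of $A$ taken at some auxiliary point; see
\cite{Comb,SS,Svaiter}. To include approximate values, we use the enlargement
of \cite{BIS}: for $\ve\geq0$,
\begin{equation}
A^\ve w:=\big\{v\in X \;\big|\; (\forall (a,b)\in\gra A)\;\scal{w-a}{v-b}\geq-\ve\big\}.
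\end{equation}
Note that $A^0=A$. A \emph{step} from $x$ to $x^+$ consists of data
$(\gamma,\ve,w,v)$ such that
\begin{empheq}[box=\mybluebox]{equation}
\label{e:step}
x^+=x-\gamma v,\qquad v\in A^\ve w,\qquad \gamma\geq0,\qquad \ve\geq0,
\end{empheq}
and we define its \emph{defect} by
\begin{empheq}[box=\mybluebox]{equation}
\label{e:defect}
\Delta:=\|x-x^+\|\,\big\|\tfrac12(x+x^+)-w\big\|+\gamma\ve.
\end{empheq}

\emph{We will show that every asymptotically regular sequence of steps with
summable defects converges strongly to a zero of $A$, however the steps are
chosen, and that this remains true under square-summable martingale noise.}

Section~\ref{s:main} contains the deterministic statement
(Theorem~\ref{t:main}). Section~\ref{s:alg} applies it to the Gearhart-Koshy
line search, the hybrid proximal extragradient method, and asynchronous
projective splitting. As far as we know, these three results are new even for
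linear operators. The question from \cite{BBG} is answered there as a further
special case, and a linear example shows that summability of the defects cannot
be omitted. Random methods are the subject of Section~\ref{s:random}, and
Section~\ref{s:last} closes the paper. For notation and for standard results of
convex analysis, we rely on \cite{BC}.

\section{Main result}
\label{s:main}

The \emph{Fitzpatrick function} of $A$ is
\begin{equation}
F_A(w,v):=\sup_{(a,b)\in\gra A}\big(\scal{w}{b}+\scal{a}{v}-\scal{a}{b}\big).
\end{equation}
Directly from the definitions, $F_A$ is convex and weakly lower semicontinuous,
and
\begin{equation}
\label{e:enl}
v\in A^\ve w\quad\Leftrightarrow\quad F_A(w,v)\leq\scal{w}{v}+\ve.
\end{equation}

\begin{fact}[Fitzpatrick]
\label{f:Fitz}
For all $w,v$ in $X$ we have $F_A(w,v)\geq\scal{w}{v}$, with equality if and
only if $v\in Aw$.
\end{fact}
\begin{proof}
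See \cite{Fitz} or \cite[Chapter~20]{BC}.
\end{proof}

Oddness will be used only through item \ref{p:basic1} of the next result. For
pairs in $\gra A$, inequality \eqref{e:key} is the classical way of exploiting
oddness (compare \cite{Baillon,BBR}). We need it off the graph.

\begin{proposition}
\label{p:basic}
The following hold.
\begin{enumerate}[(i)]
\item\label{p:basic1}
We have $0\in Z$ and $F_A\geq0$, and for all $w,v,z,y$ in $X$,
\begin{equation}
\label{e:key}
\scal{w-z}{v-y}\leq 2F_A(w,v)+2F_A(z,y).
\end{equation}
\item\label{p:basic2}
Every step \eqref{e:step} satisfies
\begin{gather}
(\forall z\in Z)\quad\|x^+-z\|^2\leq\|x-z\|^2+2\Delta,\label{e:fejer}\\
2\gamma F_A(w,v)\leq\|x\|^2-\|x^+\|^2+2\Delta,\label{e:energy}\\
\|x-J_Ax\|\leq\|x-w\|+\|v\|+\sqrt{\ve}.\label{e:res}
\end{gather}
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:basic1}: If $(a,b)\in\gra A$, then monotonicity applied to $(a,b)$ and
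$(-a,-b)$ gives $\scal{a}{b}\geq0$. By maximality, $(0,0)\in\gra A$, and hence
$F_A\geq0$. Since $A$ is odd, $F_A$ is even. Fact~\ref{f:Fitz} and convexity
now give
\[
\tfrac14\scal{w-z}{v-y}\leq F_A\big(\tfrac12(w-z),\tfrac12(v-y)\big)
\leq\tfrac12F_A(w,v)+\tfrac12F_A(z,y).
\]

\ref{p:basic2}: Put $e:=\tfrac12(x+x^+)-w$, so that
$\Delta=\gamma\|v\|\|e\|+\gamma\ve$. For every $z\in X$,
\[
\|x-z\|^2-\|x^+-z\|^2=2\gamma\scal{w+e-z}{v}
\geq2\gamma\big(\scal{w-z}{v}+\ve\big)-2\Delta.
\]
If $z\in Z$, then $\scal{w-z}{v}+\ve\geq0$, which gives \eqref{e:fejer}. Taking
$z=0$ and using \eqref{e:enl} gives \eqref{e:energy}. Finally, $s:=w-J_Aw$ lies
in $A(J_Aw)$, so $\scal{s}{v-s}\geq-\ve$ and thus $\|s\|\leq\|v\|+\sqrt\ve$.
Because $\Id-J_A$ is nonexpansive, \eqref{e:res} follows.
\end{proof}

For $c>0$, we introduce the potential
\begin{empheq}[box=\mybluebox]{equation}
\label{e:phi}
\varphi_c(x):=\inf_{y\in X}\big(c^2\|y\|^2+4cF_A(x-cy,y)\big).
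\end{empheq}
When $A$ is bounded, linear, and skew, $\varphi_c(x)=\|x-J_{cA}x\|^2$. The next
result shows that, in general, $\varphi_c$ is small at approximate zeros when
$c$ is fixed, while it detects the distance $d_Z$ to $Z$ as $c\to\infty$.

\begin{proposition}
\label{p:phi}
Let $c>0$ and $x\in X$. The function $\varphi_c$ is convex and continuous, the
infimum in \eqref{e:phi} is attained, and the following hold.
\begin{enumerate}[(i)]
\item\label{p:phi1} $0\leq\varphi_c(x)\leq2\|x\|^2$.
\item\label{p:phi2} If $c\geq1$, then $\varphi_c(x)\leq4c\|x\|\|x-J_Ax\|$.
\item\label{p:phi3} Every $g\in\partial\varphi_c(x)$ satisfies
$\|g\|\leq8\|x\|$. Consequently,
\begin{equation}
\label{e:lip}
(\forall x'\in X)\quad\varphi_c(x)\leq\varphi_c(x')+8\|x\|\|x-x'\|.
\end{equation}
\item\label{p:phi4} $d_Z^2(x)\leq\liminf_{c\to\infty}\varphi_c(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $s_c:=x-J_{cA}x$, so that $(x-s_c,s_c/c)\in\gra A$. The choice $y=s_c/c$ in
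\eqref{e:phi} gives
\begin{equation}
\label{e:upper}
0\leq\varphi_c(x)\leq\|s_c\|^2+4\scal{x-s_c}{s_c}\leq4\|x\|\|s_c\|-3\|s_c\|^2,
\end{equation}
which implies \ref{p:phi1}. The function minimized in \eqref{e:phi} is proper,
lower semicontinuous, convex, and coercive in $y$, so it has a minimizer. It is
also jointly convex in $(x,y)$. Hence $\varphi_c$ is convex and, being bounded
on bounded sets, continuous.

\ref{p:phi2}: Monotonicity gives $\scal{s_1-s_c}{s_c/c-s_1}\geq0$. By
Cauchy-Schwarz,
\[
\big(\|s_c\|-\|s_1\|\big)\big(\|s_c\|-c\|s_1\|\big)\leq0.
\]
Thus $\|s_c\|\leq c\|s_1\|$, and \eqref{e:upper} applies.

\ref{p:phi3}: By \ref{p:phi1},
$\scal{g}{h}\leq\varphi_c(x+h)\leq2(\|x\|+\|h\|)^2$ for all $h\in X$. Hence
$\|g\|\leq\inf_{t>0}2(\|x\|+t)^2/t=8\|x\|$. Since
$\partial\varphi_c(x)\neq\varnothing$, we obtain \eqref{e:lip}.

\ref{p:phi4}: Let $c_k\to\infty$ realize the limit inferior, and let $y_k$ be
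the corresponding minimizers. By \ref{p:phi1} and $F_A\geq0$, the sequence
$(c_ky_k)_k$ is bounded, $y_k\to0$, and $F_A(x-c_ky_k,y_k)\to0$. Passing to a
subsequence, we assume that $c_ky_k\rightharpoonup s$. Then $F_A(x-s,0)\leq0$,
so $x-s\in Z$ by Fact~\ref{f:Fitz}. Therefore
$d_Z^2(x)\leq\|s\|^2\leq\lim_k\varphi_{c_k}(x)$.
\end{proof}

The central estimate says that $\varphi_c$ cannot drop much in one step unless
it is already small. It is essential that the constants depend neither on $c$
nor on the step size $\gamma$.

\begin{proposition}
\label{p:one}
Let $0<\delta\leq R$, and consider a step \eqref{e:step} such that
\begin{equation}
\label{e:small}
\|x\|\leq R,\qquad\|x^+\|\leq R,\qquad\|x-x^+\|\leq\delta,\qquad\Delta\leq\delta^2.
\end{equation}
If $c>0$ and $\varphi_c(x)>35R\delta$, then
\begin{equation}
\label{e:one}
\varphi_c(x)\leq\varphi_c(x^+)+4\big(\|x\|^2-\|x^+\|^2\big)+\frac{22R}{\delta}\Delta.
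\end{equation}
\end{proposition}
\begin{proof}
Again put $e:=\tfrac12(x+x^+)-w$.

\emph{Case 1: $\|e\|>\delta$.}
Then $\|x-x^+\|\leq\Delta/\delta$, and \eqref{e:lip} gives
$\varphi_c(x)\leq\varphi_c(x^+)+8R\Delta/\delta$. By \eqref{e:fejer} with
$z=0$, we also have $0\leq4(\|x\|^2-\|x^+\|^2)+8\Delta$. Adding these two
inequalities yields \eqref{e:one}.

\emph{Case 2: $\|e\|\leq\delta$ and $c(\|v\|+\ve/\delta)\leq\delta$.}
Then $\|x-w\|\leq\tfrac32\delta$, $c\|v\|\leq\delta$, and $c\ve\leq\delta^2$.
Choosing $y=v$ in \eqref{e:phi} and using \eqref{e:enl}, we get
\[
\varphi_c(w+cv)\leq c^2\|v\|^2+4c\scal{w}{v}+4c\ve
\leq\delta^2+4\big(R+\tfrac32\delta\big)\delta+4\delta^2\leq15R\delta.
\]
Since $\|x-(w+cv)\|\leq\tfrac52\delta$, it follows from \eqref{e:lip} that
$\varphi_c(x)\leq35R\delta$. So this case does not occur.

\emph{Case 3: $\|e\|\leq\delta$ and $c(\|v\|+\ve/\delta)>\delta$.}
Then
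\begin{equation}
\label{e:gc}
\frac{\gamma}{c}\leq\frac{\gamma\|v\|+\gamma\ve/\delta}{\delta}\leq2
\qquad\text{and}\qquad
\frac{\gamma\|e\|}{c}\leq\frac{\gamma\|v\|\|e\|+\gamma\ve}{\delta}=\frac{\Delta}{\delta}.
\end{equation}
We turn a minimizer for $x^+$ into a competitor for a point close to $x$. Let
$y^+$ attain the infimum defining $\varphi_c(x^+)$, and set
\[
z^+:=x^+-cy^+,\qquad Q^+:=F_A(z^+,y^+),\qquad q:=F_A(w,v),\qquad
\theta:=\frac{2\gamma}{2c+\gamma}.
\]
The numbers $Q^+$ and $q$ are finite, $\theta\in[0,1]$ by \eqref{e:gc}, and
$c\|y^+\|\leq2R$ by Proposition~\ref{p:phi}\ref{p:phi1}. Define
\begin{align*}
(z,y,Q)&:=(1-\theta)(z^+,y^+,Q^+)+\theta(w,v,q),\\
(\bar z,\bar y,\bar Q)&:=\tfrac12(z,y,Q)+\tfrac12(z^+,y^+,Q^+).
\end{align*}
Convexity of $F_A$ gives $F_A(z,y)\leq Q$ and $F_A(\bar z,\bar y)\leq\bar Q$.
We have $y-y^+=\theta(v-y^+)$ and $v-\bar y=(1-\theta/2)(v-y^+)$, and the same
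relations hold in the last component. Since $c\theta=\gamma(1-\theta/2)$, we
deduce that
\begin{equation}
\label{e:rec}
c(y-y^+)=\gamma(v-\bar y)\qquad\text{and}\qquad c(Q-Q^+)=\gamma(q-\bar Q).
\end{equation}
Next, $w=x^++\tfrac12\gamma v-e$ and $\theta(c+\gamma/2)=\gamma$, so
\begin{equation}
\label{e:constraint}
z+cy=x^++\theta(w+cv-x^+)=x-\theta e.
\end{equation}
Averaging this with $z^++cy^+=x^+$ gives $c\bar y=w-\bar z+(1-\theta/2)e$.
Therefore, by \eqref{e:rec} and \eqref{e:key},
\begin{align*}
c^2\|y\|^2-c^2\|y^+\|^2
&=2\scal{c\bar y}{c(y-y^+)}\\
&=2\gamma\scal{w-\bar z}{v-\bar y}+2\gamma(1-\theta/2)\scal{e}{v-\bar y}\\
&\leq4\gamma(q+\bar Q)+2\gamma\|e\|\big(\|v\|+\|y^+\|\big).
\end{align*}
When we add $4c(Q-Q^+)=4\gamma(q-\bar Q)$, the term $\bar Q$ cancels. Hence
\begin{align*}
\varphi_c(x-\theta e)
&\leq c^2\|y\|^2+4cQ
\tag{by \eqref{e:constraint}}\\
&\leq\varphi_c(x^+)+8\gamma q+2\Delta+4R\gamma\|e\|/c\\
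&\leq\varphi_c(x^+)+4\big(\|x\|^2-\|x^+\|^2\big)+10\Delta+4R\Delta/\delta.
\tag{by \eqref{e:energy} and \eqref{e:gc}}
\end{align*}
Finally, $\theta\|e\|\leq\gamma\|e\|/c\leq\Delta/\delta$, so \eqref{e:lip}
gives $\varphi_c(x)\leq\varphi_c(x-\theta e)+8R\Delta/\delta$. Since
$\delta\leq R$, we arrive at \eqref{e:one}.
\end{proof}

These estimates combine as follows.

\begin{theorem}[main result]
\label{t:main}
Let $A$ satisfy \eqref{e:A}, and suppose that
\begin{equation}
\label{e:seq}
(\forall\nnn)\quad x_{n+1}=x_n-\gamma_nv_n,\qquad v_n\in A^{\ve_n}w_n,\qquad
\gamma_n\geq0,\qquad\ve_n\geq0.
\end{equation}
Assume that the defects $\Delta_n$ of these steps are summable, i.e.,
\begin{equation}
\label{e:sum}
\sum_\nnn\Big(\|x_n-x_{n+1}\|\,\big\|\tfrac12(x_n+x_{n+1})-w_n\big\|+\gamma_n\ve_n\Big)<\infty.
\end{equation}
Then $(x_n)_\nnn$ converges strongly to a point in $Z$ if and only if it is
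asymptotically regular in the sense that
\begin{equation}
\label{e:ar}
x_{n+1}-x_n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\|x_n-J_Ax_n\|=0.
\end{equation}
If $Z$ is a linear subspace, as it is when $A$ is linear, then the limit is
$P_Zx_0$.
\end{theorem}
\begin{proof}
Necessity of \eqref{e:ar} is clear because $J_A$ is continuous and
$\Fix J_A=Z$. Conversely, assume \eqref{e:ar} and set
$\tau_n:=\sum_{k\geq n}\Delta_k$. By \eqref{e:fejer}, the sequence
$(\|x_n\|^2+2\tau_n)_\nnn$ is decreasing. Hence $(\|x_n\|)_\nnn$ converges, and
it is bounded by some $R>0$.

Fix $\delta\in\left]0,R\right]$, and let $n$ be so large that all steps with
index $k\geq n$ satisfy \eqref{e:small}. Let $c\geq1$. By
Proposition~\ref{p:phi}\ref{p:phi2} and \eqref{e:ar}, there is a smallest
$N\geq n$ such that $\varphi_c(x_N)\leq35R\delta$. Proposition~\ref{p:one}
applies to the steps with indices $n,\ldots,N-1$. Summing, we obtain
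\begin{equation}
\varphi_c(x_n)\leq35R\delta+4\sup_{k\geq n}\big(\|x_n\|^2-\|x_k\|^2\big)
+\frac{22R}{\delta}\tau_n.
\end{equation}
The right side does not involve $c$. By Proposition~\ref{p:phi}\ref{p:phi4}, it
is therefore an upper bound for $d_Z^2(x_n)$. Letting first $n\to\infty$ and
then $\delta\to0^+$, we see that $d_Z(x_n)\to0$.

For $m\geq n$, \eqref{e:fejer} gives $\|x_m-P_Zx_n\|^2\leq d_Z^2(x_n)+2\tau_n$.
Thus $(x_n)_\nnn$ is a Cauchy sequence, and its limit lies in the closed set
$Z$.

If $Z$ is a subspace, then the inequalities $\scal{w_n-z}{v_n}\geq-\ve_n$,
valid for all $z\in Z$, force $v_n\in Z^\perp$. Hence $P_Zx_n=P_Zx_0$ for all
$n$, which identifies the limit.
\end{proof}

The following special case is often the easiest to check.

\begin{corollary}[square-summable steps]
\label{c:square}
Suppose that \eqref{e:seq} holds and that
\begin{equation}
\label{e:square}
\sum_\nnn\big(\|x_{n+1}-x_n\|^2+\|x_n-w_n\|^2+\gamma_n\ve_n\big)<\infty.
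\end{equation}
If $\liminf_n(\|v_n\|+\ve_n)=0$, which is the case whenever
$\sum_\nnn\gamma_n^2=\infty$, then $(x_n)_\nnn$ converges strongly to a point
in $Z$.
\end{corollary}
\begin{proof}
Let $t_n^2$ be the $n$th term in \eqref{e:square}, with $t_n\geq0$. Then
$\Delta_n\leq3t_n^2$, and \eqref{e:ar} follows from \eqref{e:res}. So
Theorem~\ref{t:main} applies. If $\sum_\nnn\gamma_n^2=\infty$, then
$\gamma_n>0$ and $t_n/\gamma_n\to0$ along some subsequence. Along it,
$\|v_n\|+\ve_n\leq(t_n+t_n^2)/\gamma_n\to0$.
\end{proof}

\begin{remark}[only the operator has to be symmetric]
The rule that produces $(\gamma_n,\ve_n,w_n,v_n)$ need not be odd or
continuous, and it may depend on the whole past. If $A$ is split into a sum,
then the summands need not be odd.
\end{remark}

\begin{remark}[other centers of symmetry]
Steps and defects are invariant under translation. Hence Theorem~\ref{t:main}
holds whenever $A(z_0+\cdot)$ is odd for some $z_0\in X$. This covers every
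maximally monotone operator that has an affine graph and a zero; the limit is
then $P_Zx_0$.
\end{remark}

\section{Deterministic algorithms}
\label{s:alg}

Let $T\colon X\to X$ be nonexpansive and odd. For $x\notin\Fix T$, the function
$\lambda\mapsto\|T_\lambda x\|$ is minimized at the Gearhart-Koshy parameter
\begin{equation}
\ell(x):=\frac{\scal{x}{x-Tx}}{\|x-Tx\|^2}.
\end{equation}
We set $\ell(x):=1$ for $x\in\Fix T$. From $\|Tx\|\leq\|x\|$ we get
$\ell(x)\geq\tfrac12$, but $\ell$ need not be bounded above. For every
$\omega\in\mathbb R$,
\begin{equation}
\label{e:ls}
\|T_{\omega\ell(x)}x\|^2=\|x\|^2-\omega(2-\omega)\ell(x)^2\|x-Tx\|^2.
\end{equation}

\begin{corollary}[Krasnosel'ski\u\i-Mann iterations]
\label{c:KM}
Let $T\colon X\to X$ be nonexpansive and odd, and let
$x_{n+1}=T_{\lambda_n}x_n$ for all $n$. Suppose that one of the following
holds.
\begin{enumerate}[(i)]
\item\label{c:KM1} $\lambda_n=\omega_n\ell(x_n)$, where $\omega_n\geq0$,
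$\sup_n\omega_n<2$, and $\sum_\nnn\omega_n=\infty$.
\item\label{c:KM2} $(\lambda_n)_\nnn$ lies in $[0,1]$ and
$\sum_\nnn\lambda_n(1-\lambda_n)=\infty$.
\end{enumerate}
Then $(x_n)_\nnn$ converges strongly to a fixed point of $T$, which is
$P_{\Fix T}x_0$ if $T$ is linear.
\end{corollary}
\begin{proof}
Write $T=2J_A-\Id$ and $u_n:=x_n-Tx_n$. Then \eqref{e:seq} holds with
$w_n=J_Ax_n$, $v_n=x_n-J_Ax_n=\tfrac12u_n$, $\gamma_n=2\lambda_n$, and
$\ve_n=0$. Since $\tfrac12(x_n+x_{n+1})-w_n=(1-\lambda_n)v_n$, we have
\[
\Delta_n=\tfrac12\lambda_n|1-\lambda_n|\,\|u_n\|^2.
\]
By Theorem~\ref{t:main}, it remains to check \eqref{e:sum} and \eqref{e:ar}.

\ref{c:KM1}: By \eqref{e:ls}, $\sum_\nnn\omega_n\ell(x_n)^2\|u_n\|^2<\infty$.
Both $\lambda_n$ and $\lambda_n^2$ are at most $2\omega_n\ell(x_n)^2$. This
gives \eqref{e:sum} and $x_{n+1}-x_n\to0$. Moreover,
$\sum_\nnn\omega_n\|u_n\|^2<\infty$, so $\liminf_n\|u_n\|=0$.

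\ref{c:KM2}: Here
$\|x_{n+1}\|^2\leq\|x_n\|^2-\lambda_n(1-\lambda_n)\|u_n\|^2$, which gives
\eqref{e:sum}. Also, $u_n\to0$ by Reich's theorem (see \cite{Reich} or
\cite[Theorem~5.15]{BC}), which gives \eqref{e:ar}.
\end{proof}

Item \ref{c:KM1} with $\omega_n\equiv1$ settles the case left open in
\cite{BDHP} and removes the truncation used in \cite{BG}. Item \ref{c:KM2}
answers the question in \cite{BBG}. One might hope to merge the two by
requiring only $\omega_n\in[0,2]$ and $\sum_\nnn\omega_n(2-\omega_n)=\infty$ in
\ref{c:KM1}. This is false. The same example shows that \eqref{e:sum} cannot be
replaced by Fej\'er monotonicity, even for linear operators.

\begin{example}[without summable defects, strong convergence fails]
\label{ex:fail}
Regard $X=\ell^2(\mathbb N;\mathbb C)$ as a real Hilbert space. Let
$(\rho_j)_{j\in\mathbb N}$ be strictly decreasing in $\left]\tfrac12,1\right]$,
and set
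\[
a_j:=\frac{1}{\rho_j+\mathrm i(j+2)},\qquad s_j:=|a_j|^2,\qquad
(Tx)(j):=(1-a_j)x(j).
\]
Then $s_j\leq\tfrac14$, the sequence $(s_j)_j$ decreases to $0$, and
\begin{equation}
\label{e:mult}
(\forall\lambda\in\mathbb R)\quad|1-\lambda a_j|^2=1+s_j\lambda(\lambda-2\rho_j).
\end{equation}
Thus $T$ is linear and nonexpansive, $\Fix T=\{0\}$, and $\Id-T$ is compact.
For $x\neq0$, the number $\ell(x)$ is a weighted mean of the $\rho_j$, so
$\ell(x)\leq1$. Take a unit vector $x_0$ with no zero coordinate, and let
$x_{n+1}=T_{\lambda_n}x_n$ with $\lambda_n=\omega_n\ell(x_n)$ and
\[
\omega_n:=\begin{cases}1,&\text{if }\|x_n-Tx_n\|^2\leq2^{-k_n-2};\\
2,&\text{otherwise,}\end{cases}
\]
where $k_n$ is the number of indices $k<n$ with $\omega_k=1$. By \eqref{e:ls},
$(\|x_n\|)_\nnn$ is decreasing and $\|x_n\|^2\geq\tfrac12$ for all $n$.

We claim that $x_n\rightharpoonup0$. Since $\lambda_n\in[\tfrac12,2]$, the
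numbers $\beta_{n,j}:=\lambda_n(\lambda_n-2\rho_j)$ lie in $[-1,2]$ and satisfy
$\beta_{n,j+1}-\beta_{n,j}\geq\rho_j-\rho_{j+1}$. On
$\left]0,\tfrac14\right]\times[-1,2]$, the function
$h(s,\beta):=s^{-1}\ln(1+s\beta)$ is decreasing in $s$, by concavity of the
logarithm, and $\partial h/\partial\beta\geq\tfrac23$. Hence
\[
h(s_j,\beta_{n,j})\leq h(s_{j+1},\beta_{n,j+1})-\tfrac23(\rho_j-\rho_{j+1}).
\]
Summing over the iterations and using \eqref{e:mult}, we find that
\[
\frac1{s_j}\ln\frac{|x_n(j)|^2}{|x_0(j)|^2}
\leq\frac1{s_{j+1}}\ln\frac{|x_n(j+1)|^2}{|x_0(j+1)|^2}
-\frac{2n}{3}(\rho_j-\rho_{j+1}).
\]
Because $|x_n(j+1)|\leq1$, the right side tends to $-\infty$ as $n\to\infty$.
So every coordinate of $x_n$ tends to $0$, which proves the claim.

By compactness, $x_n-Tx_n\to0$. Consequently \eqref{e:ar} holds, and
$\omega_n=1$ infinitely often, so that $\sum_\nnn\omega_n(2-\omega_n)=\infty$.
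Yet $(x_n)_\nnn$ does not converge strongly.
\end{example}

We turn to the method of Solodov and Svaiter \cite{SS}.

\begin{corollary}[hybrid proximal extragradient method]
\label{c:HPE}
Let $\sigma\in\left[0,1\right[$. Suppose that \eqref{e:seq} holds with
$\sum_\nnn\gamma_n^2=\infty$ and
\begin{equation}
\label{e:HPE}
(\forall\nnn)\quad\|\gamma_nv_n+w_n-x_n\|^2+2\gamma_n\ve_n\leq\sigma^2\|w_n-x_n\|^2.
\end{equation}
Then $(x_n)_\nnn$ converges strongly to a point in $Z$.
\end{corollary}
\begin{proof}
Note that $\gamma_nv_n+w_n-x_n=w_n-x_{n+1}$, and that
$\scal{w_n}{v_n}\geq-\ve_n$ because $0\in Z$. Hence
\[
\|x_n\|^2-\|x_{n+1}\|^2
=\|x_n-w_n\|^2-\|x_{n+1}-w_n\|^2+2\gamma_n\scal{w_n}{v_n}
\geq(1-\sigma^2)\|x_n-w_n\|^2.
\]
Thus $\sum_\nnn\|x_n-w_n\|^2<\infty$. By \eqref{e:HPE},
$\|x_{n+1}-x_n\|\leq2\|x_n-w_n\|$ and $\gamma_n\ve_n\leq\|x_n-w_n\|^2$, so
Corollary~\ref{c:square} applies.
\end{proof}

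The forward-backward method, Tseng's forward-backward-forward method, and
Korpelevich's extragradient method are instances of \eqref{e:HPE}; see
\cite{SS,Svaiter}. Corollary~\ref{c:HPE} puts no upper bound on the step sizes
and no restriction on how they vary.

Our next application is projective splitting \cite{ES} in the asynchronous
block-iterative form of Combettes and Eckstein \cite{CE}, who obtain strong
convergence only after modifying the update. Let
$X=X_1\oplus\cdots\oplus X_m$, with components denoted by superscripts. Let
$B_i$ be maximally monotone on $X_i$, let $S\colon X\to X$ be bounded and
linear with $S^*=-S$, and suppose that
\begin{equation}
\label{e:KT}
Ax=\big(B_1x^1\times\cdots\times B_mx^m\big)+Sx.
\end{equation}
The Kuhn-Tucker operators treated in \cite{CE} have this form, and $A$ is odd
if every $B_i$ is. Fix $\alpha\in\left]0,1\right]$ and $D\in\mathbb N$. At
iteration $n$, choose for each block $i$ a parameter
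$\mu=\mu_{n,i}\in[\alpha,1/\alpha]$ and an index $k=k(n,i)\in\mathbb N$ with
$n-D\leq k\leq n$, and set
\begin{equation}
\label{e:PS1}
w_n^i:=J_{\mu B_i}\big(x_k^i-\mu(Sx_k)^i\big),\qquad
b_n^i:=\mu^{-1}(x_k^i-w_n^i)-(Sx_k)^i.
\end{equation}
(Keeping $\mu$ and $k$ from the previous iteration amounts to not processing
block $i$.) Then choose $\omega_n\in[\alpha,2-\alpha]$ and set
\begin{equation}
\label{e:PS2}
v_n:=b_n+Sw_n,\qquad\pi_n:=\scal{x_n-w_n}{v_n},\qquad x_{n+1}:=x_n-\gamma_nv_n,
\end{equation}
where $\gamma_n:=\omega_n\pi_n/\|v_n\|^2$ if $\pi_n>0$, and $\gamma_n:=0$
otherwise.

\begin{corollary}[asynchronous projective splitting]
\label{c:PS}
If the operator \eqref{e:KT} is odd, then every sequence $(x_n)_\nnn$ generated
by \eqref{e:PS1} and \eqref{e:PS2} converges strongly to a point in $Z$.
\end{corollary}
\begin{proof}
Since $b_n^i\in B_iw_n^i$, we have $v_n\in Aw_n$, and so
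$\scal{w_n}{v_n}\geq0$. Put
\[
d_n:=\|x_{n+1}-x_n\|,\qquad a_n:=\|x_n-w_n\|,\qquad
h_n:=\sum_{k=\max\{0,n-D\}}^{n-1}d_k.
\]
Then
$\|x_{n+1}\|^2\leq\|x_n\|^2-2\gamma_n\pi_n+d_n^2=\|x_n\|^2-(2/\omega_n-1)d_n^2$.
Hence $(d_n)_\nnn$ and $(h_n)_\nnn$ are square summable.

Below, $C$ denotes constants independent of $n$. By \eqref{e:PS1}, the vector
$b_n+Sx_n$ lies within distance $Ch_n$ of
$\big(\mu_{n,i}^{-1}(x_n^i-w_n^i)\big)_{i}$. Since
$v_n=b_n+Sx_n-S(x_n-w_n)$ and $S$ is skew, it follows that
\[
\pi_n\geq\alpha a_n^2-Ca_nh_n\qquad\text{and}\qquad\|v_n\|\leq C(a_n+h_n).
\]
On the other hand, $\pi_n\leq d_n\|v_n\|/\alpha$ by the definition of
$\gamma_n$. Thus $a_n^2\leq Ca_nh_n+Cd_n(a_n+h_n)$, and so
$a_n\leq C(h_n+d_n)$. Therefore $(a_n)_\nnn$ is square summable, $v_n\to0$, and
Corollary~\ref{c:square} applies.
\end{proof}

\begin{remark}[multi-step methods]
A change of variable brings methods with memory into the form \eqref{e:seq}.
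For the inertial proximal algorithm
$y_{n+1}=J_{\gamma A}(y_n+\beta(y_n-y_{n-1}))$, with $\gamma>0$ and
$0\leq\beta<\tfrac13$, set
\[
x_n:=y_n+\tfrac{\beta}{1-\beta}(y_n-y_{n-1}),
\qquad\text{so that}\qquad x_n-x_{n+1}\in\tfrac{\gamma}{1-\beta}Ay_{n+1}.
\]
For the forward-reflected-backward method
$y_{n+1}=J_{\gamma B}(y_n-2\gamma Cy_n+\gamma Cy_{n-1})$, where $A=B+C$, $B$ is
maximally monotone, $C$ is monotone and $L$-Lipschitz, and $0<\gamma<1/(2L)$,
set
\[
x_n:=y_n-\gamma(Cy_n-Cy_{n-1}),
\qquad\text{so that}\qquad x_n-x_{n+1}\in\gamma Ay_{n+1}.
\]
In both cases $\sum_\nnn\|y_{n+1}-y_n\|^2<\infty$, as shown in the weak
convergence proofs of \cite{AA} and \cite{MT}, respectively.
Corollary~\ref{c:square} with $w_n=y_{n+1}$ now shows that $(x_n)_\nnn$, and
with it $(y_n)_\nnn$, converges strongly.
\end{remark}

\section{Random algorithms}
\label{s:random}

Because $\varphi_c$ is convex, centered noise cannot decrease it on average.
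This allows us to extend Theorem~\ref{t:main}. In this section, $X$ is
separable and $(\FF_n)_\nnn$ is a filtration on a probability space.

\begin{theorem}[main result with noise]
\label{t:random}
Let $A$ satisfy \eqref{e:A}. For every $n$, let $x_n,w_n,v_n$, $\gamma_n\geq0$,
and $\ve_n\geq0$ be $\FF_n$-measurable, with $v_n\in A^{\ve_n}w_n$. Set
$x_n^+:=x_n-\gamma_nv_n$, let $\Delta_n$ be the defect of the step from $x_n$
to $x_n^+$, and suppose that
\begin{equation}
x_{n+1}=x_n^++\xi_n,\qquad\EE(\xi_n\mid\FF_n)=0,\qquad\sum_\nnn\EE\|\xi_n\|^2<\infty.
\end{equation}
If $\sum_\nnn\Delta_n<\infty$ and \eqref{e:ar} hold almost surely, then almost
surely $(x_n)_\nnn$ converges strongly to a point in $Z$.
\end{theorem}
\begin{proof}
By \eqref{e:fejer},
\[
\EE\big(\|x_{n+1}\|^2\mid\FF_n\big)
\leq\|x_n\|^2+2\Delta_n+\EE\big(\|\xi_n\|^2\mid\FF_n\big).
\]
The Robbins-Siegmund theorem \cite{RS} shows that $(\|x_n\|)_\nnn$ converges
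almost surely. Also, $\sum_k\|\xi_k\|^2<\infty$ almost surely. It therefore
suffices to argue, for each integer $R\geq1$, on the event $\Omega_R$ on which
$\|x_k\|\leq R$ and $\|x_k^+\|\leq R$ for all $k$.

Let $\chi_k$ be the indicator of the event $\{\|x_k^+\|\leq R\}\in\FF_k$. The
partial sums of $\sum_k\xi_k$ and of $\sum_k\chi_k\scal{x_k^+}{\xi_k}$ are
$L^2$-bounded martingales, so both series converge almost surely, the first in
norm. Since
\[
\|x_k\|^2-\|x_k^+\|^2=\|x_k\|^2-\|x_{k+1}\|^2+2\scal{x_k^+}{\xi_k}+\|\xi_k\|^2,
\]
the series $\sum_k(\|x_k\|^2-\|x_k^+\|^2)$ converges almost surely on
$\Omega_R$.

For an integer $c\geq1$, let $g_c(x)$ be the element of least norm in
$\partial\varphi_c(x)$. The mapping $g_c$ is Borel measurable because it is the
pointwise limit of the Yosida approximations of $\partial\varphi_c$. Set
\[
M_{n,c}:=\sup_{N\geq n}\bigg|\sum_{k=n}^{N-1}\chi_k\scal{g_c(x_k^+)}{\xi_k}\bigg|.
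\]
Doob's inequality and Proposition~\ref{p:phi}\ref{p:phi3} give
$\EE M_{n,c}^2\leq256R^2\sum_{k\geq n}\EE\|\xi_k\|^2$, uniformly in $c$. Two
applications of Fatou's lemma yield
\begin{equation}
\label{e:fatou}
\liminf_{n\to\infty}\,\liminf_{c\to\infty}M_{n,c}=0\quad\text{almost surely.}
\end{equation}

Now fix an outcome in $\Omega_R$ for which the hypotheses and all the above
almost sure statements hold, and fix $\delta\in\left]0,R\right]$. Since
$x_k-x_k^+=x_k-x_{k+1}+\xi_k\to0$, the steps from $x_k$ to $x_k^+$ satisfy
\eqref{e:small} for all $k\geq n$, provided that $n$ is large. As in the proof
of Theorem~\ref{t:main}, let $N\geq n$ be the smallest index with
$\varphi_c(x_N)\leq35R\delta$. For $k=n,\ldots,N-1$, combine \eqref{e:one} with
the subgradient inequality
\[
\varphi_c(x_k^+)\leq\varphi_c(x_{k+1})-\scal{g_c(x_k^+)}{\xi_k}.
\]
Summation gives $\varphi_c(x_n)\leq35R\delta+t_n+M_{n,c}$, where
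\[
t_n:=\sup_{m\geq n}\sum_{k=n}^{m-1}
\Big(4\big(\|x_k\|^2-\|x_k^+\|^2\big)+\frac{22R}{\delta}\Delta_k\Big)
\]
is independent of $c$ and tends to $0$. By
Proposition~\ref{p:phi}\ref{p:phi4} and \eqref{e:fatou},
$\liminf_nd_Z^2(x_n)\leq35R\delta$. As $\delta$ was arbitrary,
$\liminf_nd_Z(x_n)=0$.

Finally, $\|P_Zx_n\|\leq R$ because $0\in Z$. So, for $m\geq n$,
\eqref{e:fejer} gives
\[
\|x_m-P_Zx_n\|^2\leq d_Z^2(x_n)
+\sum_{k=n}^{m-1}\Big(2\Delta_k+\|\xi_k\|^2+2\scal{x_k^+}{\xi_k}\Big)
+2R\bigg\|\sum_{k=n}^{m-1}\xi_k\bigg\|.
\]
By a suitable choice of $n$, the right side can be made arbitrarily small,
uniformly in $m$. Hence $(x_n)_\nnn$ is a Cauchy sequence with limit in $Z$.
\end{proof}

\begin{corollary}[random coordinates and random products]
\label{c:random}
Let $x_0\in X$, and let $(\lambda_n)_\nnn$ be nonnegative numbers with
$\sup_n\lambda_n<1$ and $\sum_\nnn\lambda_n=\infty$. Consider
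$x_{n+1}=x_n-\lambda_nu_n$ in either of the following settings.
\begin{enumerate}[(i)]
\item\label{c:r1} $T$ is nonexpansive and odd on
$X=X_1\oplus\cdots\oplus X_m$, and $(I_n)_\nnn$ are independent, identically
distributed random subsets of $\{1,\ldots,m\}$ that contain each $i$ with
probability $p_i>0$. We set $u_n^i:=(x_n-Tx_n)^i$ if $i\in I_n$, and $u_n^i:=0$
otherwise.
\item\label{c:r2} $T_1,\ldots,T_m$ are nonexpansive and odd on $X$, and
$(i_n)_\nnn$ are independent random indices that take each value $i$ with
probability $p_i>0$. We set $u_n:=x_n-T_{i_n}x_n$.
\end{enumerate}
Then almost surely $(x_n)_\nnn$ converges strongly, to a point in $\Fix T$ in
case \ref{c:r1} and to a point in $\bigcap_i\Fix T_i$ in case \ref{c:r2}.
\end{corollary}
\begin{proof}
Let $\FF_n$ be generated by the random choices made before iteration $n$.

In case \ref{c:r2}, set $A:=\sum_ip_i(\Id-T_i)$. Since
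$\scal{x}{Ax}\geq\tfrac12\sum_ip_i\|x-T_ix\|^2$, we have
$Z=\bigcap_i\Fix T_i$. Moreover,
$\|x_{n+1}\|^2\leq\|x_n\|^2-\lambda_n(1-\lambda_n)\|u_n\|^2$.

In case \ref{c:r1}, we follow \cite{CP} and equip $X$ with the equivalent
Hilbert norm given by $\|x\|_p^2:=\sum_ip_i^{-1}\|x^i\|^2$. The operator
$A\colon x\mapsto\big(p_i(x-Tx)^i\big)_i$ is monotone for the new inner
product, and $Z=\Fix T$. We have $\EE(\|u_n\|_p^2\mid\FF_n)=\|x_n-Tx_n\|^2$ and
\begin{align*}
\EE\big(\|x_{n+1}\|_p^2\mid\FF_n\big)
&=\|x_n\|_p^2-2\lambda_n\scal{x_n}{x_n-Tx_n}+\lambda_n^2\|x_n-Tx_n\|^2\\
&\leq\|x_n\|_p^2-\lambda_n(1-\lambda_n)\|x_n-Tx_n\|^2.
\end{align*}
For the rest of the proof, we use the new norm in this case.

In both cases, $A$ is odd, monotone, and continuous, hence maximally monotone.
Furthermore, $\EE(u_n\mid\FF_n)=Ax_n$ and
\[
\sum_\nnn\lambda_n\EE\|Ax_n\|^2\leq\sum_\nnn\lambda_n\EE\|u_n\|^2<\infty.
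\]
Take $w_n=x_n$, $v_n=Ax_n$, $\gamma_n=\lambda_n$, $\ve_n=0$, and
$\xi_n=\lambda_n(Ax_n-u_n)$. Then $\sum_\nnn\EE\|\xi_n\|^2<\infty$. Almost
surely, the defects $\Delta_n=\tfrac12\lambda_n^2\|Ax_n\|^2$ are summable,
$x_{n+1}-x_n\to0$, and $\liminf_n\|Ax_n\|=0$. In view of \eqref{e:res},
Theorem~\ref{t:random} applies.
\end{proof}

Setting \ref{c:r1} is the block-coordinate iteration of Combettes and Pesquet
\cite{CP}, who proved almost sure weak convergence for general nonexpansive
mappings with fixed points.

\begin{remark}[``almost surely'' cannot be dropped]
Setting \ref{c:r2}, with reflectors $T_i$ and $\lambda_n\equiv\tfrac12$,
includes random products of projections onto closed convex sets that are
symmetric about the origin. Kopeck\'a and M\"uller \cite{KM} constructed three
closed subspaces and an order of projections for which strong convergence
fails.
\end{remark}

\section{Conclusions}
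\label{s:last}

The strong convergence found by Baillon, Bruck, and Reich does not depend on
iterating a fixed mapping. For an odd maximally monotone operator, it holds for
every asymptotically regular sequence of steps with summable defects, with or
without square-summable martingale noise. For each algorithm to which we
applied this criterion, summability came from the energy estimate that also
underlies weak convergence. Example~\ref{ex:fail} shows that it does not follow
from Fej\'er monotonicity alone.

Our argument uses the Fitzpatrick function and the inner product at every
stage, whereas Fact~\ref{f:BBR} is valid in uniformly convex spaces. We do not
know whether Theorem~\ref{t:main} has a counterpart for odd accretive operators
in that setting.

\begin{thebibliography}{99}
\setlength{\itemsep}{-2pt}

\bibitem{AA}
Alvarez, F., Attouch, H.:
An inertial proximal method for maximal monotone operators via discretization
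of a nonlinear oscillator with damping.
Set-Valued Anal.~\textbf{9}, 3--11 (2001)

\bibitem{Baillon}
Baillon, J.B.:
Quelques propri\'et\'es de convergence asymptotique pour les contractions
impaires.
C.~R.\ Acad.\ Sci.\ Paris S\'er.~A-B~\textbf{283}, A587--A590 (1976)

\bibitem{BBR}
Baillon, J.B., Bruck, R.E., Reich, S.:
On the asymptotic behavior of nonexpansive mappings and semigroups in Banach
spaces.
Houston J.\ Math.~\textbf{4}, 1--9 (1978)

\bibitem{BBG}
Bartz, S., Bauschke, H.H., Gao, Y.:
Baillon-Bruck-Reich revisited: divergent-series parameters and strong
convergence in the linear case.
arXiv preprint (2025), version of March 22, 2026

\bibitem{BC}
Bauschke, H.H., Combettes, P.L.:
Convex Analysis and Monotone Operator Theory in Hilbert Spaces.
2nd edition, Springer (2017)

\bibitem{BDHP}
Bauschke, H.H., Deutsch, F., Hundal, H., Park, S.-H.:
Accelerating the convergence of the method of alternating projections.
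Trans.\ Amer.\ Math.\ Soc.~\textbf{355}, 3433--3461 (2003)

\bibitem{BG}
Bauschke, H.H., Gao, Y.:
On a result by Baillon, Bruck, and Reich.
Vietnam J.\ Math.~\textbf{53}, 893--900 (2025); numbering as in
arXiv:2404.04402

\bibitem{Bruck}
Bruck, R.E.:
Asymptotic convergence of nonlinear contraction semigroups in Hilbert space.
J.\ Funct.\ Anal.~\textbf{18}, 15--26 (1975)

\bibitem{BIS}
Burachik, R.S., Iusem, A.N., Svaiter, B.F.:
Enlargement of monotone operators with applications to variational
inequalities.
Set-Valued Anal.~\textbf{5}, 159--180 (1997)

\bibitem{Comb}
Combettes, P.L.:
The geometry of monotone operator splitting methods.
Acta Numer.~\textbf{33}, 487--632 (2024)

\bibitem{CE}
Combettes, P.L., Eckstein, J.:
Asynchronous block-iterative primal-dual decomposition methods for monotone
inclusions.
Math.\ Program.~\textbf{168}, 645--672 (2018)

\bibitem{CP}
Combettes, P.L., Pesquet, J.-C.:
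Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random
sweeping.
SIAM J.\ Optim.~\textbf{25}, 1221--1248 (2015)

\bibitem{DTT}
Dao, M.N., Tam, M.K., Truong, T.D.:
Weak and strong convergence of a general splitting approach for monotone
multioperator inclusions.
arXiv:2611.05884 (2026)

\bibitem{ES}
Eckstein, J., Svaiter, B.F.:
A family of projective splitting methods for the sum of two maximal monotone
operators.
Math.\ Program.~\textbf{111}, 173--199 (2008)

\bibitem{Fitz}
Fitzpatrick, S.:
Representing monotone operators by convex functions.
Proc.\ Centre Math.\ Anal.\ Austral.\ Nat.\ Univ.~\textbf{20}, 59--65 (1988)

\bibitem{GK}
Gearhart, W.B., Koshy, M.:
Acceleration schemes for the method of alternating projections.
J.\ Comput.\ Appl.\ Math.~\textbf{26}, 235--249 (1989)

\bibitem{GL}
Genel, A., Lindenstrauss, J.:
An example concerning fixed points.
Israel J.\ Math.~\textbf{22}, 81--86 (1975)

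\bibitem{Guler}
G\"uler, O.:
On the convergence of the proximal point algorithm for convex minimization.
SIAM J.\ Control Optim.~\textbf{29}, 403--419 (1991)

\bibitem{KM}
Kopeck\'a, E., M\"uller, V.:
A product of three projections.
Studia Math.~\textbf{223}, 175--186 (2014)

\bibitem{Lions}
Lions, P.-L.:
Une m\'ethode it\'erative de r\'esolution d'une in\'equation variationnelle.
Israel J.\ Math.~\textbf{31}, 204--208 (1978)

\bibitem{MT}
Malitsky, Y., Tam, M.K.:
A forward-backward splitting method for monotone inclusions without
cocoercivity.
SIAM J.\ Optim.~\textbf{30}, 1451--1472 (2020)

\bibitem{PS}
Peypouquet, J., Sorin, S.:
Evolution equations for maximal monotone operators: asymptotic analysis in
continuous and discrete time.
J.\ Convex Anal.~\textbf{17}, 1113--1163 (2010)

\bibitem{Reich}
Reich, S.:
Weak convergence theorems for nonexpansive mappings in Banach spaces.
J.\ Math.\ Anal.\ Appl.~\textbf{67}, 274--276 (1979)

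\bibitem{RS}
Robbins, H., Siegmund, D.:
A convergence theorem for non negative almost supermartingales and some
applications.
In: Optimizing Methods in Statistics, pp.~233--257. Academic Press (1971)

\bibitem{SS}
Solodov, M.V., Svaiter, B.F.:
A hybrid approximate extragradient-proximal point algorithm using the
enlargement of a maximal monotone operator.
Set-Valued Anal.~\textbf{7}, 323--345 (1999)

\bibitem{Svaiter}
Svaiter, B.F.:
A class of Fej\'er convergent algorithms, approximate resolvents and the hybrid
proximal-extragradient method.
J.\ Optim.\ Theory Appl.~\textbf{162}, 133--153 (2014)

\end{thebibliography}
\end{document}
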